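\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathbb K}
\newcommand{\DD}{\mathbb D}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Scal}{\mathcal S}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Stk}{\operatorname{Stk}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nm}[1]{\lVert #1\rVert}

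\title{Bounded Cancellation and Decidable Multiplicity Equivalence\\for Context-Free Grammars of Finite Top-Down Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a context-free grammar without left recursion, with weights in a field. The \emph{top-down width} of $G$ is the supremum, over all input prefixes, of the number of distinct stacks that a nondeterministic top-down parser can hold after that prefix.

Our main result is that, over every computable field, it is decidable whether two grammars of finite top-down width define the same series. For these grammars we can therefore decide multiplicity equivalence, equivalence under rational rule probabilities, and language equivalence in the unambiguous case. All three problems are open for general context-free grammars. The class contains the weighted finite automata and the LL$(k)$ and LL-regular grammars, and it is closed under linear combinations. For example, it is decidable whether finitely many given LL$(k)$ languages partition another one, although disjointness and covering are each undecidable already for simple languages.

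The proof replaces unique prime factorization by a bound on additive cancellation. Fix a grammar without empty productions whose nonterminals have nonzero series. Take a linear combination of boundedly many products of nonterminals, each product of bounded width, in which no subsum vanishes. We show that its order exceeds the least order of a summand by at most a constant. Hence stacks whose orders drift apart cancel separately, and each remaining group can be followed on one pushdown store.

Finite width is a promise on the input, and no bound on it has to be supplied. The proof gives no complexity estimate.
\end{abstract}

\section{Introduction}

Kuriyama~\cite{Kuriyama2026} studies prime factorization of syntactic classes refined by a morphism $h$ into a finite monoid $M$. For an $h$-substitutable language, the residual of one live class by another splits into at most $|M|$ classes. Under unit separation and a further condition called prime-target left-division determinism, each nonempty left quotient of a prime is a single class, and factorization is unique. Without that condition uniqueness can fail, but the bound on splitting remains. That paper asks whether bounded splitting can take the place of determinism in a learning algorithm.

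We ask the same question about the equivalence problem. In a simple grammar, every left quotient is computed as a single product of nonterminals. Equivalence is then decidable~\cite{KorenjakHopcroft1966}, and unique prime decomposition yields a polynomial algorithm~\cite{HirshfeldJerrumMoller1996}. Suppose instead that every left quotient is computed as a linear combination of at most $s$ products. We then say that the grammar has top-down width at most $s$. Can such grammars still be compared?

If one compares only the generated languages, the answer is negative for $s=2$, because inclusion of simple languages is undecidable~\cite{Friedman1976}. If one counts parses, the question becomes a case of the multiplicity equivalence problem for context-free grammars. That long-standing problem contains equivalence of unambiguous grammars and is interreducible with equivalence of probabilistic pushdown automata~\cite{ForejtEtAl2014,Makarov2022}. A small instance shows the difficulty. Given simple languages $L_0,L_1,L_2$, decide whether their characteristic series satisfy
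\[
  \chi(L_0)=\chi(L_1)+\chi(L_2).
\]
Three stacks move independently on the same input, and two such stacks can already check an instance of Post's correspondence problem. The identity cannot be tested one summand at a time, and prime decomposition gives no direct information about a sum.

We show that counting parses makes the problem decidable for every finite width. The reason is that stacks can cancel one another only while their orders remain close. For an unweighted grammar, the order of a stack is the length of its shortest yield. To prove this, we carry a linear relation down the stacks and regard it as a subspace over a valued division ring. Finite width keeps the subspace sparse, and passing a stack symbol acts on it as an isometry. These two facts together bound the monomials needed to describe it. The argument runs as follows:
\[
\begin{gathered}
  \text{finite width}
  \ \longrightarrow\
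  \text{bounded orbits of sparse subspaces}\\
  \longrightarrow\
  \text{bounded cancellation}
  \ \longrightarrow\
  \text{simulation on one stack}.
\end{gathered}
\]

\paragraph{Main contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item Equality of series is decidable for grammars of finite top-down width over any computable field (Theorem~\ref{thm:main}). Stack depth and the number of stack turns are unrestricted, and no synchronization between the stacks is assumed.
\item Cancellation among boundedly many products of bounded width is uniformly bounded, provided that no subsum vanishes (Theorem~\ref{thm:cancellation}). This holds over every field, for grammars without empty productions or zero nonterminals. The width hypothesis cannot be omitted in that generality.
\item Linear identities among LL-regular languages and noncommutative polynomial identities among simple languages are decidable (Corollary~\ref{cor:identities}). This includes the partition problem, equality of finite disjoint unions, and emptiness of finite symmetric differences.
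\end{enumerate}

Like unambiguity, finiteness of width is itself undecidable (Proposition~\ref{prop:limits}). It holds automatically in the applications of item~3. We do not address the learning question of~\cite{Kuriyama2026}.

\section{Related work and positioning}
\label{sec:related}

The closest predecessor of our algorithm is the equivalence test of Rosenkrantz and Stearns for LL$(k)$ grammars~\cite{RosenkrantzStearns1970}. They observe that two equivalent parser stacks have almost equal shortest yields, and they store both stacks, aligned by that length, in one pushdown automaton. Valiant developed such simulations further, including the device of enumerating simulators when a sufficient bound is unknown~\cite{Valiant1973}. Section~\ref{sec:decision} uses both ideas. For two equivalent stacks the alignment is nearly immediate. For three or more terms the shortest words may cancel, and the existence of an alignment is the main thing we have to prove.

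\begin{center}
\small
\begin{tabular}{llll}
\toprule
model & live stacks & stack depth & source of finiteness\\
\midrule
weighted automata~\cite{Schutzenberger1961} & boundedly many & bounded & linear dimension\\
simple grammars~\cite{KorenjakHopcroft1966} & one & unbounded & decomposition of products\\
LL$(k)$ grammars~\cite{RosenkrantzStearns1970} & one per lookahead & unbounded & comparable shortest yields\\
this paper & boundedly many & unbounded & bounded cancellation\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Deterministic equivalence.}
Nijholt proved equivalence decidable for LL-regular grammars~\cite{Nijholt1982}, and S\'enizergues did so for all deterministic pushdown automata~\cite{Senizergues2001}. These theorems compare one deterministic computation with another. Ours also applies to nondeterministic languages such as $\{a^nb^n\}\cup\{a^nb^{2n}\}$ and to sums of any number of deterministic top-down computations. It concerns grammars, and we do not claim that it implies S\'enizergues's theorem. His use of an increasing family of linear relations on stack tails is a precedent for our induction on rank.

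\paragraph{Multiplicity equivalence.}
Known decidable cases include weighted finite automata~\cite{Schutzenberger1961}, an unambiguous grammar against a regular language~\cite{Semenov1973}, the restricted families treated by Raz~\cite{Raz1993}, one-letter alphabets~\cite{ForejtEtAl2014}, and weighted visibly pushdown automata~\cite{KieferEtAl2013}. In the last case the input itself synchronizes the stacks. Harju and Karhum\"aki used Malcev--Neumann division rings to decide multiplicity equivalence of multitape automata~\cite{HarjuKarhumaki1991}. We use the same construction together with its valuation. We know of no earlier procedure even for linear identities among arbitrarily many simple languages.

\paragraph{Orders of vanishing.}
For two terms of width one, bounded cancellation corresponds to the known bounds on distinguishing words of simple grammars; see Jan\v{c}ar~\cite{Jancar2013} for an explicit bound in the setting of normed processes. In commutative algebra, sums without vanishing subsums are controlled by the function-field inequalities of Brownawell and Masser~\cite{BrownawellMasser1986} and Voloch~\cite{Voloch1985}. Theorem~\ref{thm:cancellation} is modelled on those statements. Its proof does not use Wronskians and is valid in every characteristic.

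\section{Weighted grammars and top-down width}
\label{sec:width}

Fix a field $\K$ and a nonempty finite alphabet $\Sigma$. Let $R=\K\langle\!\langle\Sigma\rangle\!\rangle$ be the ring of noncommutative formal power series. The \emph{order} $\ord x$ of a series is the least length of a word with nonzero coefficient, and $\ord0=\infty$. The characteristic series of a language $L$ is $\chi(L)$. For $a\in\Sigma$, the coefficient of $u$ in $\partial_ax$ is the coefficient of $au$ in $x$. If $\ord x\ge1$, then
\begin{equation}
  x=\sum_{a\in\Sigma}a\,\partial_ax,
  \qquad
  \partial_a(xy)=(\partial_ax)\,y\quad(y\in R).
  \label{eq:derivative}
\end{equation}

\begin{definition}[Weighted grammar]
A \emph{grammar} has a finite set $N$ of nonterminals, a start symbol $S\in N$, and finitely many productions of the forms
\[
  A\to a\gamma\quad(a\in\Sigma,\ \gamma\in N^*),
  \qquad\qquad
  A\to\eps,
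\]
each with a weight in $\K$, possibly zero. A nonterminal is \emph{optional} if it has an empty production. The grammar is \emph{proper} if no nonterminal is optional.
\end{definition}

Let $o(A)$ be the weight of $A\to\eps$, or $0$ if there is no such production. Let $\delta_aA\in\K\langle N\rangle$ be the weighted sum of the words $\gamma$ with $A\to a\gamma$. By induction on word length, the system
\begin{equation}
  [A]=o(A)+\sum_{a\in\Sigma}a\,[\delta_aA]\qquad(A\in N)
  \label{eq:system}
\end{equation}
determines a unique algebra morphism $[\,\cdot\,]:\K\langle N\rangle\to R$. The series of the grammar is $[S]$. Its coefficient at a word is the total weight of the parse trees of that word. We apply $[\,\cdot\,]$ to matrices entrywise. If a construction creates the same production twice, the weights are added.

For a proper grammar, extend $\delta_a$ linearly to $\K\langle N\rangle$ by $\delta_a\eps=0$ and $\delta_a(A\alpha)=(\delta_aA)\alpha$. Then $[\delta_ap]=\partial_a[p]$, and the constant term of $[p]$ is the coefficient of $\eps$ in $p$.

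\begin{definition}[Top-down width]
For $\alpha\in N^*$ put $\Stk(\alpha,\eps)=\{\alpha\}$ and
\[
\begin{aligned}
  \Stk(\alpha,a)&=\{\gamma\beta:\ \alpha=\nu A\beta,\ \text{every letter of $\nu$ is optional},\ A\to a\gamma\},\\
  \Stk(\alpha,ua)&=\textstyle\bigcup_{\beta\in\Stk(\alpha,u)}\Stk(\beta,a).
\end{aligned}
\]
For a set $\Gamma$ of words, $\Stk(\Gamma,u)$ is the union of the sets $\Stk(\alpha,u)$ with $\alpha\in\Gamma$. The \emph{width} of $\alpha$ is
\(\wid(\alpha)=\sup_{u\in\Sigma^*}|\Stk(\alpha,u)|.\)
The \emph{top-down width} of the grammar is $\wid(S)$.
\end{definition}

Width does not depend on the weights. It counts distinct stacks, so it does not bound the ambiguity of the grammar. The definition gives
\begin{equation}
  \Stk(\lambda,u)\,\tau\subseteq\Stk(\lambda\tau,u),
  \qquad
  \beta\in\Stk(\alpha,u)\ \Longrightarrow\ \wid(\beta)\le\wid(\alpha).
  \label{eq:stacks}
\end{equation}

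\begin{remark}[Grammars without left recursion]
\label{rem:general}
Consider any weighted context-free grammar with no derivation $A\Rightarrow^+A\beta$. Each nonterminal has finitely many leftmost derivations that stop as soon as the sentential form is empty or begins with a terminal. Use these as productions, and replace each later terminal $a$ by a nonterminal $T_a\to a$ of weight one. The result has the form above and the same series. Its set $\Stk(S,u)$ consists of the stacks of the usual top-down parser just after $u$ has been matched. We define the width of the original grammar through this conversion.
\end{remark}

\subsection{Sources of finite width}

A \emph{simple} grammar is a proper grammar with unit weights and at most one production $A\to a\gamma$ for each pair $(A,a)$. It is unambiguous, and every word over its nonterminals has width one.

Let $h:\Sigma^*\to M$ be a morphism into a finite monoid. A reduced context-free grammar is \emph{LL$(h)$} if the following holds. Whenever $uA\beta$ is a leftmost sentential form and $A\to\gamma$, $A\to\gamma'$ are distinct productions, no terminal yield of $\gamma\beta$ has the same $h$-value as a terminal yield of $\gamma'\beta$. A grammar is \emph{LL-regular} if it is LL$(h)$ for some $h$. These grammars are unambiguous, have no left recursion, and include the LL$(k)$ grammars~\cite{Poplawski1979,Nijholt1982}.

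\begin{proposition}[Examples of finite width]
\label{prop:examples}
Grammars of finite width can be constructed for the following series:
\begin{enumerate}[label=(\roman*),nosep]
\item the series of a weighted finite automaton;
\item the characteristic series of a language given by an LL-regular grammar;
\item a linear combination of series given by grammars of finite width;
\item a noncommutative polynomial in the series of given simple grammars.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), use the states as nonterminals. Every stack is then a single state.

For (ii), let the grammar be LL$(h)$. Take distinct $\alpha,\alpha'\in\Stk(S,u)$ with terminal yields $z,z'$. The two leftmost derivations first differ at a form $u_1A\beta$ with $u=u_1u_2$. Hence $h(u_2z)\ne h(u_2z')$, and so $h(z)\ne h(z')$. The width is therefore at most $|M|$.

For (iii), take the disjoint union of the grammars. Give a new start symbol the suitably scaled productions of the old start symbols. Its width is at most the sum of their widths.

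For (iv), each monomial is a word of width one in the disjoint union of the simple grammars. Give it a start symbol of its own and apply (iii).
\end{proof}

\begin{example}[Relative primes]
Let $L$ be $h$-substitutable and unit-separated, with finitely many relative primes and with prime-target left-division determinism, as in~\cite{Kuriyama2026}. By Sections~4 and~7 of that paper, $a^{-1}P$ is empty, $\{\eps\}$, or an exact product of primes for each prime $P$. The primes therefore form a simple grammar. Since $L$ is a disjoint union of at most $|M|$ classes, it has an unambiguous grammar of width at most $|M|$.
\end{example}

\subsection{Removing empty productions}

The usual removal of empty productions guesses in advance which symbols will be erased, and this can make the width infinite. Following~\cite{RosenkrantzStearns1970}, we attach optional symbols to the symbol before them.

\begin{lemma}[Proper form]
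\label{lem:proper}
From a grammar $G$ of finite width one can compute a proper grammar and a polynomial $f$ in its nonterminals such that $[f]$ is the series of $G$. Every nonterminal of the new grammar and every monomial of $f$ has finite width.
\end{lemma}

\begin{proof}
Let $G$ have width $s$. Delete the nonterminals that are useless in the underlying unweighted grammar. Then erase every nonterminal $A$ whose only production is $A\to\eps$, multiplying weights by $o(A)$ for each erased occurrence. If $S$ disappears, the series is a known constant. Otherwise the series is unchanged, the width has not grown, and every nonterminal has a production that emits a letter.

Call a word \emph{admissible} if it is a factor of a member of some $\Stk(S,x)$. Suppose $\beta\alpha\tau\in\Stk(S,x)$, and let $y$ be a terminal yield of $\beta$. Then $\Stk(\alpha,u)\tau\subseteq\Stk(S,xyu)$ for $u\ne\eps$. Thus an admissible word has width at most $s$, and the stacks reached from it are admissible. Suppose an admissible word $\nu$ of optional symbols contains $j$ occurrences of $U$, and let $U\to a\gamma$ be a production. Then $\Stk(\nu,a)$ contains $j$ words of different lengths. It follows that $|\nu|\le s|N|$.

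Introduce symbols $\langle A\nu\rangle$, where $A\in N$ and $\nu$ is a word of optional symbols. Extend $o$ multiplicatively. Write $\alpha=\nu_0A_1\nu_1\cdots A_j\nu_j$, displaying all non-optional symbols $A_i$, and put
\[
  \iota(\alpha)=
  \Bigl(o(\nu_0)+\sum_{\nu_0=\nu'U\nu''}o(\nu')\,\langle U\nu''\rangle\Bigr)
  \langle A_1\nu_1\rangle\cdots\langle A_j\nu_j\rangle .
\]
For each production $A\to a\gamma$ of weight $c$ and each summand $c'\beta$ of $\iota(\gamma\nu)$, add $\langle A\nu\rangle\to a\beta$ with weight $cc'$. Start from $f=\iota(S)$ and create symbols as they are needed. Only admissible words $A\nu$ arise, so the construction terminates.

The assignment $\langle A\nu\rangle\mapsto([A]-o(A))[\nu]$ sends $\iota(\alpha)$ to $[\alpha]$, by telescoping. Hence it solves the new system~\eqref{eq:system}, and $[f]$ is the series of $G$.

Finally, a step on $a$ leads from a word listed in $\iota(\alpha)$ to a word listed in $\iota(\alpha')$ for some $\alpha'\in\Stk(\alpha,a)$. For admissible $\alpha$, each word listed in $\iota(\alpha)$ therefore has width at most $s(s|N|+1)$. This covers the monomials of $f$. It also covers $\langle A\nu\rangle$, which is listed in $\iota(A\nu)$.
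\end{proof}

\section{Linear algebra over a valued division ring}
\label{sec:division}

Let $F$ be the free group on $\Sigma$, and let $\deg:F\to\mathbb Z$ send every letter to $1$. The group $F$ has a total order invariant under multiplication on both sides. Comparing degrees first, and using that order to break ties, gives another such order. We fix the latter.

We use the Malcev--Neumann theorem~\cite{Neumann1949}; see also~\cite[\S14]{Lam2001}. The formal sums over $F$ with coefficients in a field and well-ordered support form a division ring. A nonzero element can be written as $cw(1-z)$, where $c$ is its leading coefficient, $w\in F$, and $z$ is supported on elements greater than $1$. Its inverse is $(\sum_{i\ge0}z^i)w^{-1}c^{-1}$, and each group element receives only finitely many contributions in this sum. In particular, if the coefficients of an element lie in a subring in which its leading coefficient is a unit, then so do the coefficients of its inverse.

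Let $\DD=\K((F))$ be this division ring. The subset $\Sigma^*$ is well ordered, so $R\subseteq\DD$. For $x\ne0$ let $v(x)$ be the degree of the least element of its support, and put $v(0)=\infty$. Then $v$ extends $\ord$, and
\[
  v(xy)=v(x)+v(y),\qquad v(x+y)\ge\min\{v(x),v(y)\}.
\]
The inequality is an equality when $v(x)\ne v(y)$. For a vector or matrix, $v$ denotes the minimum over its entries. Rows form left vector spaces over $\DD$. Rank, independence, and the row space $\Row(Y)$ always refer to this structure.

\begin{lemma}[Selection of rows]
\label{lem:selection}
Every finite family of rows has an independent subfamily such that each row of the family is a left combination of the subfamily with coefficients of nonnegative valuation.
\end{lemma}

\begin{proof}
If there is a nontrivial dependence, divide it on the left by a coefficient of least valuation. This expresses one row through the others with coefficients of nonnegative valuation. Remove that row and repeat.
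\end{proof}

The next lemma allows us to treat infinitely many possible weights at once.

\begin{lemma}[Uniform inverses]
\label{lem:inverse}
Let $P\subseteq\DD$ be a finite-dimensional $\K$-subspace and let $m\ge1$. There is $b\ge0$ such that $v(Y^{-1})\ge-b$ for every invertible $m\times m$ matrix $Y$ with entries in $P$.
\end{lemma}

\begin{proof}
Write the matrices over $P$ as $Y(c)=\sum_{j=1}^dc_jY_j$ with $c\in\K^d$. We prove by Noetherian induction that a bound exists on every Zariski-closed set $\Omega\subseteq\K^d$. We may assume that $\Omega$ is nonempty and irreducible. Its ring $\mathcal A$ of polynomial functions is then a domain, with fraction field $\K'$. The coordinate functions define a matrix $\mathbf Y$ over $\K'((F))$ whose coefficients lie in $\mathcal A$.

Gaussian elimination over $\K'((F))$ produces either a matrix $\mathbf Y'$ with $\mathbf Y'\mathbf Y=I$, or a row $\mathbf z$ with $\mathbf z\mathbf Y=0$ and with one entry equal to $1$. Only finitely many elements are inverted along the way. Inverting their leading coefficients in turn, we find a nonzero $\theta\in\mathcal A$ such that all coefficients of $\mathbf Y'$ or $\mathbf z$ lie in $\mathcal A[1/\theta]$.

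For $c\in\Omega$ with $\theta(c)\ne0$, evaluating coefficients at $c$ is a ring morphism into $\DD$ that does not decrease $v$. In the first case $v(Y(c)^{-1})\ge v(\mathbf Y')$ for all these $c$. In the second case all these $Y(c)$ are singular. The remaining points form a proper closed subset of $\Omega$, to which the induction hypothesis applies.
\end{proof}

\section{Sparse subspaces under diagonal transport}
\label{sec:orbits}

This section does not involve a grammar. Fix the following data, on which all its constants may depend:
\begin{enumerate}[label=(\roman*)]
\item integers $1\le\rho\le m$ and $b\ge0$;
\item a family $(\mu_j)$ of nonzero elements of $\DD$ such that, for every $E$, only finitely many indices satisfy $v(\mu_j)\le E$;
\item a finite set $\Gcal$ of diagonal $m\times m$ matrices, closed under inversion, in each of which the diagonal entries all have valuation $1$ or all have valuation $-1$.
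\end{enumerate}

\begin{definition}[Sparse frames]
A \emph{frame} is a $\rho\times m$ matrix $Y$ over $\DD$ such that
\[
  v(y)\le v(yY)\le v(y)+b\qquad(y\in\DD^\rho).
\]
A \emph{term} is a $\rho\times m$ matrix whose only nonzero entry is of the form $c\mu_j$ with $c\in\K$. An \emph{$n$-frame} is a frame together with an expression for it as a sum of at most $n$ terms. Let $\Scal_n$ be the set of row spaces of $n$-frames. A subspace has \emph{height at most $E$} if it is the row space of a frame that is a sum of terms of valuation at most $E$.
\end{definition}

The left inequality just says that $v(Y)\ge0$. The right inequality makes the rows independent. In particular, $\Scal_0=\varnothing$.

\begin{definition}[Closeness]
For subspaces $V,W\subseteq\DD^m$ and an integer $e\ge1$, write $V\equiv_eW$ if for every $x$ in either space there is $x'$ in the other with $v(x-x')\ge v(x)+e$.
\end{definition}

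For $x\ne0$ the inequality forces $v(x')=v(x)$. Hence $\equiv_e$ is an equivalence relation, and it becomes finer as $e$ grows. Since $v(xg)=v(x)+v(g)$ for $g\in\Gcal$, we have
\begin{equation}
  V\equiv_eW\iff Vg\equiv_eWg\qquad(g\in\Gcal).
  \label{eq:isometry}
\end{equation}

\begin{lemma}[Separation at bounded height]
\label{lem:separation}
There is a nondecreasing function $\Delta$ with positive integer values and the following property. If $V,W$ have height at most $E$, if $g\in\Gcal\cup\{I\}$, and if $Vg\equiv_{\Delta(E)}W$, then $Vg=W$.
\end{lemma}

\begin{proof}
Let $P$ be the $\K$-span of $1$, of the $\mu_j$ with $v(\mu_j)\le E$, and of their products on the right with entries of matrices in $\Gcal$. Let $b'$ be the constant of Lemma~\ref{lem:inverse} for $P$ and $m$. Choose frames $Y,Y'$ for $V,W$ whose terms have valuation at most $E$.

Suppose $Vg\ne W$. Both spaces have dimension $\rho$, so some row $x$ of $Yg$ lies outside $W$. It satisfies $v(x)\ge-1$. Complete $x$ and the rows of $Y'$ by unit rows to an invertible matrix $B$ over $P$. For every $x'\in W$, the row $(x-x')B^{-1}$ has an entry equal to $1$. Therefore $v(x-x')\le b'$, which excludes $Vg\equiv_{b'+2}W$. Take $\Delta(E)\ge b'+2$, increasing the values to make $\Delta$ nondecreasing.
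\end{proof}

For an $n$-frame $Y$ and an integer $\ell\ge b$, let $Y|_\ell$ be the sum of its terms of valuation at most $\ell$. For $y\ne0$,
\[
  v\bigl(y(Y-Y|_\ell)\bigr)>v(y)+b\ge v(yY).
\]
Thus $v(yY|_\ell)=v(yY)$, and $Y|_\ell$ is again a frame. If its row space differs from $\Row(Y)$, then some term has been deleted, and $\Row(Y|_\ell)\in\Scal_{n-1}$.

\begin{lemma}[Truncation at a gap]
\label{lem:truncation}
Given $n\ge1$, an integer $E\ge b$, and any function $\varphi$ with positive integer values, there is $E^*\ge E$ such that every $n$-frame $Y$ satisfies
\[
  \Row(Y|_\ell)\equiv_{\varphi(\ell)}\Row(Y)
\]
for some $\ell$ with $E\le\ell\le E^*$.
\end{lemma}

\begin{proof}
Put $\ell_0=E$, $\ell_{i+1}=\ell_i+b+\varphi(\ell_i)$, and $E^*=\ell_n$. One of the $n+1$ intervals $(\ell_i,\ell_{i+1}]$, $0\le i\le n$, contains the valuation of no term of $Y$. For $\ell=\ell_i$ we obtain $v(Y-Y|_\ell)\ge b+\varphi(\ell)$. Hence
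\(v(yY-yY|_\ell)\ge v(yY)+\varphi(\ell)\)
for all $y$. Since $v(yY)=v(yY|_\ell)$, this proves closeness in both directions.
\end{proof}

\begin{lemma}[Loss of a term]
\label{lem:descent}
For $n\ge1$ and $E\ge b$ there is $\sigma_n(E)\ge\Delta(E)$ with the following property. Let $W$ have height at most $E$, let $g\in\Gcal$, and let $V\in\Scal_n$. If $V\equiv_{\sigma_n(E)}Wg$ and $V\ne Wg$, then $Wg\in\Scal_{n-1}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:truncation} with $\varphi=\Delta$, and put $\sigma_n(E)=\Delta(E^*)$. Truncating an $n$-frame for $V$ gives a space $V'$ of height at most $\ell$, where $E\le\ell\le E^*$ and $V'\equiv_{\Delta(\ell)}V$. Then $V'\equiv_{\Delta(\ell)}Wg$, so $V'=Wg$ by Lemma~\ref{lem:separation}. In particular $V'\ne V$, and hence $V'\in\Scal_{n-1}$.
\end{proof}

\begin{theorem}[Bounded orbits]
\label{thm:orbits}
For $n\ge0$ and $E\ge b$ there is $H_n(E)\ge E$ with the following property. Let $V_0,\ldots,V_T\in\Scal_n$ satisfy $V_{t+1}=V_tg_t$ with $g_t\in\Gcal$, and let $V_0$ have height at most $E$. Then every $n$-frame $Y$ for $V_T$ satisfies
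\[
  \Row(Y|_\ell)=V_T\qquad\text{for some $\ell$ with }b\le\ell\le H_n(E).
\]
In particular, $V_T$ has height at most $H_n(E)$, independently of $T$.
\end{theorem}

\begin{proof}
Induct on $n$. The case $n=0$ is vacuous. For $n\ge1$, apply Lemma~\ref{lem:truncation} to $E$ and
\[
  \varphi(\ell)=\sigma_n\bigl(H_{n-1}(\ell)\bigr),
\]
and put $H_n(E)=E^*$. Let $\ell$ be the level supplied for $Y$, and set $W_T=\Row(Y|_\ell)$. We show that $W_T=V_T$.

Suppose otherwise. Then $W_T\in\Scal_{n-1}$, and $W_T$ has height at most $\ell$. Transport it backwards by setting $W_t=W_{t+1}g_t^{-1}$. By~\eqref{eq:isometry},
\[
  W_t\ne V_t
  \qquad\text{and}\qquad
  W_t\equiv_{\varphi(\ell)}V_t
  \qquad(0\le t\le T).
\]
Assume that $W_T,\ldots,W_{t+1}$ all lie in $\Scal_{n-1}$. The induction hypothesis, applied to this reversed sequence, shows that $W_{t+1}$ has height at most $H_{n-1}(\ell)$. Lemma~\ref{lem:descent}, applied to $W_{t+1}$, $g_t^{-1}$ and $V_t$, then gives $W_t\in\Scal_{n-1}$.

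Thus the whole reversed sequence lies in $\Scal_{n-1}$, and $W_0$ has height at most $H_{n-1}(\ell)$. So does $V_0$, because $E\le\ell\le H_{n-1}(\ell)$. Since $\varphi(\ell)\ge\Delta(H_{n-1}(\ell))$, Lemma~\ref{lem:separation} gives $W_0=V_0$, a contradiction.
\end{proof}

\section{Bounded cancellation}
\label{sec:cancellation}

\noindent\textbf{Standing hypothesis (N).}\par\noindent
In this section the grammar is proper, and $[A]\ne0$ for every $A\in N$. Constants may depend on the grammar and its weights.

\medskip
Define the \emph{norm} of $\alpha\in N^*$ by $\nm\alpha=\ord[\alpha]$. It is additive, and $\nm\alpha\ge|\alpha|$. Hence only finitely many words lie below any given norm. Fix a positive integer $\kappa$ that bounds the norms of all nonterminals and of all words $\gamma$ in productions $A\to a\gamma$.

The induction needs a statement about several linear forms at once.

\begin{proposition}[Matrix form]
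\label{prop:matrix}
Assume \textup{(N)}. For all $s\ge1$, $E\ge0$ and $1\le\rho\le m$ there is $C$ with the following property. Let $\tau$ be a column of words $\tau_1,\ldots,\tau_m\in N^*$, and let $X$ be a $\rho\times m$ matrix over $\K\langle N\rangle$. Suppose that
\begin{enumerate}[label=(\alph*),nosep]
\item any two of the norms $\nm{\tau_i}$ differ by at most $E$;
\item every monomial $\gamma$ in column $i$ of $X$ satisfies $\nm\gamma\le E$ and $\wid(\gamma\tau_i)\le s$;
\item the rows of $[X]$ are independent over $\DD$.
\end{enumerate}
Then either $[X\tau]=0$ or $v([X\tau])\le\min_i\nm{\tau_i}+C$.
\end{proposition}

\begin{proof}
Fix $s$ and $m$. We use downward induction on $\rho$, proving the statement for all $E$ simultaneously. Put $r=\min_i\nm{\tau_i}$, and assume $[X\tau]\ne0$.

The entries of $[X]$ lie in the $\K$-span of the finitely many series $[\gamma]$ with $\nm\gamma\le E$. Complete $[X]$ by unit rows to an invertible matrix. Lemma~\ref{lem:inverse} gives $b\ge0$, depending only on $E$ and $m$, such that
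\begin{equation}
  v(y)\le v(y[X])\le v(y)+b\qquad(y\in\DD^\rho).
  \label{eq:initial-frame}
\end{equation}
If $\rho=m$, then $[\tau]=[X]^{-1}[X\tau]$ gives $r\ge v([X\tau])-b$, as required. Now let $\rho<m$.

\smallskip
\noindent\emph{Step 1: cutting the stacks.}
For $0\le t\le r$ write $\tau_i=\lambda_i(t)\tau_i(t)$, where $\lambda_i(t)$ is the shortest prefix of norm at least $t$. Put
\[
  \eta_i(t)=\nm{\lambda_i(t)}-t,\qquad\text{so that}\quad 0\le\eta_i(t)<\kappa.
\]
Let $\tau(t)$ be the column of the words $\tau_i(t)$. For $t<r$ we have $\tau(t)=d_t\,\tau(t+1)$, where $d_t$ is diagonal and each diagonal entry is $\eps$ or a single nonterminal. Fix a letter $\pi\in\Sigma$ and define
\[
  J_t=\diag\bigl(\pi^{-\eta_1(t)},\ldots,\pi^{-\eta_m(t)}\bigr),
  \qquad
  g_t=J_t^{-1}[d_t]J_{t+1}.
\]
Then $J_0=I$. The $i$th diagonal entry of $g_t$ has valuation
\[
  \eta_i(t)+\nm{\lambda_i(t+1)}-\nm{\lambda_i(t)}-\eta_i(t+1)=1.
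\]
Only finitely many matrices $g_t$ can arise, over all $\tau$ and $t$. Let $\Gcal$ consist of these matrices and their inverses. We apply Section~\ref{sec:orbits} with this $\Gcal$, with the constant $b$ of~\eqref{eq:initial-frame}, and with the family
\[
  [\gamma]\pi^{-\eta}\qquad(\gamma\in N^*,\ 0\le\eta<\kappa).
\]
Let $\Gamma_i$ be the set of monomials in column $i$ of $X$. Let $q$ be the number of words of norm at most $E$, and put
\[
  n=\rho mqs,\qquad H=H_n(\max\{E,b\}).
\]
The numbers $b$, $n$ and $H$ do not depend on $X$ or $\tau$.

\smallskip
\noindent\emph{Step 2: carrying the rows down the stacks.}
Starting with $X_0=X$, we construct $\rho\times m$ polynomial matrices $X_t$ with two properties.
\begin{enumerate}[label=(I\arabic*)]
\item For each row of $X_t$ there is $u\in\Sigma^*$ such that, for every $i$, the monomials of the $i$th entry lie in $\Stk(\Gamma_i\lambda_i(t),u)$.
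\item The matrix $Y_t=[X_t]J_t$, with one term for each monomial of each entry of $X_t$, is an $n$-frame. Its terms have valuation at most $H$, and
\(\Row(Y_t)=\Row(Y_0)g_0\cdots g_{t-1}.\)
\end{enumerate}
Both hold at $t=0$. By~\eqref{eq:stacks} and (b), property (I1) bounds the number of monomials in each entry by $qs$. It also gives $\wid(\gamma\tau_i(t))\le s$ for every monomial $\gamma$ in column $i$. This is where the width hypothesis enters the proof.

Suppose $X_t$ has been constructed and $t<r$. Let $Z$ be the matrix with rows $\delta_a(xd_t)$, where $x$ ranges over the rows of $X_t$ and $a$ over $\Sigma$. By~\eqref{eq:stacks}, these rows satisfy (I1) at $t+1$. Since
\[
  [X_td_t]=Y_tg_tJ_{t+1}^{-1},
\]
column $i$ of $[X_td_t]$ has order at least $1+\eta_i(t+1)$. Consequently $v([Z]J_{t+1})\ge0$, and~\eqref{eq:derivative} gives
\begin{equation}
  [X_td_t]=Q[Z],
  \qquad
  v\bigl([Z\tau(t+1)]\bigr)\ge v\bigl([X_t\tau(t)]\bigr)-1,
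  \label{eq:one-step}
\end{equation}
where every entry of $Q$ is a letter or zero. In particular, $[Z]$ has rank at least $\rho$. If its rank exceeds $\rho$, we stop the construction at $t$.

Otherwise Lemma~\ref{lem:selection} selects $\rho$ rows of $Z$, forming a matrix $X'$, such that $Y'=[X']J_{t+1}$ satisfies
\[
  Y_tg_t=Q'Y'\qquad\text{with }v(Q')\ge1.
\]
The square matrix $Q'$ is invertible because $Y_tg_t$ has rank $\rho$. Hence $\Row(Y')=\Row(Y_t)g_t$. Write any $y\in\DD^\rho$ as $zQ'$. Then $v(y)\ge v(z)+1$, and
\[
  v(yY')=v(zY_tg_t)\le v(z)+b+1\le v(y)+b.
\]
Together with $v(Y')\ge0$ and the count of monomials, this shows that $Y'$ is an $n$-frame.

Apply Theorem~\ref{thm:orbits} to $\Row(Y_0),\ldots,\Row(Y_t),\Row(Y')$. It supplies $\ell$ with $b\le\ell\le H$ and $\Row(Y'|_\ell)=\Row(Y')$. Obtain $X_{t+1}$ from $X'$ by deleting the monomials whose terms have valuation greater than $\ell$. Then $Y_{t+1}=Y'|_\ell$, and both properties hold at $t+1$.

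\smallskip
\noindent\emph{Step 3: comparison with the original sum.}
For every constructed index $t$, property (I2) gives an invertible matrix $B$ with $Y_t=BY_0g_0\cdots g_{t-1}$. For each row $y$ of $B$, inequality~\eqref{eq:initial-frame} gives
\[
  0\le v(yY_0g_0\cdots g_{t-1})=v(yY_0)+t\le v(y)+b+t.
\]
Hence $v(B)\ge-b-t$. Since $g_0\cdots g_{t-1}=[d_0\cdots d_{t-1}]J_t$, we also have $[X_t\tau(t)]=B[X\tau]$. Therefore
\begin{equation}
  [X_t\tau(t)]\ne0,
  \qquad
  v([X\tau])\le v\bigl([X_t\tau(t)]\bigr)+t+b.
  \label{eq:comparison}
\end{equation}
By (I2), all monomials of $X_t$ have norm at most $H+\kappa$.

\smallskip
\noindent\emph{Step 4: the two outcomes.}
Suppose first that the construction reaches $t=r$. By (a), each $\tau_i(r)$ has norm at most $E$. The entries of $[X_r\tau(r)]$ therefore lie in the $\K$-span of the series $[\gamma]$ with $\nm\gamma\le H+\kappa+E$. This space is finite-dimensional, and nonzero series of distinct orders are linearly independent. Its nonzero elements thus have order at most some constant $C_1$. Now~\eqref{eq:comparison} gives $v([X\tau])\le r+b+C_1$.

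Suppose instead that the construction stops at $t<r$ because $[Z]$ has rank $\rho'>\rho$. Choose $\rho'$ rows of $Z$ whose values form a basis of $\Row([Z])$, and call the resulting matrix $X^*$. The pair $(X^*,\tau(t+1))$ satisfies (a)--(c) with the same $s$ and with $H+3\kappa$ in place of $E$. Moreover $[X^*\tau(t+1)]\ne0$. Otherwise $[Z\tau(t+1)]=0$, and~\eqref{eq:one-step} would give $[X_t\tau(t)]=0$.

The least norm in $\tau(t+1)$ is at most $r-t-1$. Let $C_2$ be the largest constant supplied by the induction hypothesis for the bound $H+3\kappa$ and the ranks $\rho+1,\ldots,m$. Then~\eqref{eq:one-step} yields
\[
  v\bigl([X_t\tau(t)]\bigr)-1
  \le v\bigl([X^*\tau(t+1)]\bigr)
  \le r-t-1+C_2.
\]
By~\eqref{eq:comparison}, $v([X\tau])\le r+b+C_2$. We may take $C=b+\max\{C_1,C_2\}$.
\end{proof}

\begin{theorem}[Bounded cancellation]
\label{thm:cancellation}
Assume \textup{(N)}. For all $s,m\ge1$ there is $C_{s,m}$ with the following property. Let $1\le j\le m$, let $\alpha_1,\ldots,\alpha_j\in N^*$ have width at most $s$, and let $c_1,\ldots,c_j\in\K$. If no nonempty subsum of $\sum_ic_i[\alpha_i]$ vanishes, including the whole sum, then
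\[
  \boxed{\ \ord\sum_{i=1}^jc_i[\alpha_i]\ \le\ \min_i\nm{\alpha_i}+C_{s,m}.\ }
\]
\end{theorem}

\begin{proof}
Induct on $m$, with $C_{s,1}=0$ and nondecreasing constants. It suffices to treat $j=m\ge2$. Number the terms by increasing norm. The sum of the first $m-1$ terms has order at most $\nm{\alpha_1}+C_{s,m-1}$. If $\nm{\alpha_m}$ exceeds this number, adding the last term does not change the order. Otherwise all norms differ by at most $C_{s,m-1}$. Proposition~\ref{prop:matrix} then applies with $\rho=1$, $X=(c_1,\ldots,c_m)$ and $\tau_i=\alpha_i$.
\end{proof}

\begin{corollary}[Balanced vanishing subsums]
\label{cor:balanced}
Assume \textup{(N)}. Let $p\in\K\langle N\rangle$ have at most $m$ monomials, each of width at most $s$, and suppose $[p]=0$. Then the terms of $p$ can be partitioned into vanishing subsums within each of which the norms differ by at most $C_{s,m}$.
\end{corollary}

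\begin{proof}
Partition the terms into minimal nonempty vanishing subsums. By (N), each has at least two terms. Remove a term of largest norm from one of them. The remaining sum has no vanishing subsum, and its order equals the norm of the removed term. Apply Theorem~\ref{thm:cancellation}.
\end{proof}

\section{Deciding equivalence by cluster simulation}
\label{sec:decision}

The following example shows how the corollary will be used.

\begin{example}[Stacks that drift apart]
Let $K_1=\{a^nb^n:n\ge1\}$ and $K_2=\{a^nb^{2n}:n\ge1\}$. The four languages $L_{ij}=cK_i\cup dK_j$ are simple, and
\[
  \chi(L_{11})+\chi(L_{22})-\chi(L_{12})-\chi(L_{21})=0.
\]
No proper subsum vanishes. After the prefix $ca^n$, two stacks have norm $n$ and two have norm $2n$, and each pair cancels on its own. After $da^n$ the same happens with a different pairing. The grouping depends on the input, but for large $n$ the norms reveal it.
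\end{example}

\subsection{The cluster test}

Consider a proper grammar and any function $\nm\cdot:N\to\{1,2,\ldots\}$, extended additively to words. Let $C\ge1$. The \emph{$C$-clusters} of a finite set $\Gamma\subseteq N^*$ are the connected components of the graph on $\Gamma$ that joins two words when their norms differ by at most $C$. For a polynomial $p$, let $p_\Gamma$ be the sum of its terms with monomials in $\Gamma$.

\begin{definition}[Cluster test]
Let $f\in\K\langle N\rangle$. The \emph{initial positions} are the pairs $(\Gamma,f_\Gamma)$, where $\Gamma$ is a $C$-cluster of the support of $f$. The \emph{successors} of a position $(\Gamma,p)$ are the pairs
\[
  \bigl(\Gamma',(\delta_ap)_{\Gamma'}\bigr),
  \qquad a\in\Sigma,\quad \Gamma'\text{ a $C$-cluster of }\Stk(\Gamma,a).
\]
We say that $f$ \emph{passes the $C$-test} if, in every reachable position $(\Gamma,p)$, we have $|\Gamma|\le C$ and the coefficient of $\eps$ in $p$ is zero.
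\end{definition}

\begin{lemma}[Soundness]
\label{lem:sound}
If $f$ passes the $C$-test, for any choice of norms, then $[f]=0$.
\end{lemma}

\begin{proof}
For each reachable position $(\Gamma,p)$, the series $[p]$ has zero constant term. Moreover $\partial_a[p]$ is the sum of the series of its successors on $a$. By induction on $|u|$, the coefficient of every word $u$ vanishes in all these series. Finally, $[f]$ is the sum of the series of the initial positions.
\end{proof}

\begin{lemma}[Completeness]
\label{lem:complete}
Assume \textup{(N)}, and use the norms $\nm A=\ord[A]$. If the monomials of $f$ have finite width and $[f]=0$, then $f$ passes the $C$-test for all sufficiently large $C$.
\end{lemma}

\begin{proof}
We may assume $f\ne0$. Let $\Gamma_0$ be its support, let $s$ bound the widths of the members of $\Gamma_0$, and put $m=s|\Gamma_0|$. A set reached on input $u$, before or after division into clusters, is contained in $\Stk(\Gamma_0,u)$. It has at most $m$ members, each of width at most $s$.

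Take $C\ge\max\{m,C_{s,m}\}$. Consider a polynomial with value zero whose support lies in such a set. Each subsum given by Corollary~\ref{cor:balanced} lies within one $C$-cluster, so the restriction of the polynomial to each cluster has value zero. Derivatives preserve the value zero. By induction, $[p]=0$ in every reachable position, and the test is passed.
\end{proof}

A field is \emph{computable} if its elements have finite encodings on which the field operations and equality are effective.

\begin{lemma}[Effectiveness]
\label{lem:effective}
Over a computable field it is decidable, given the grammar, the norms, $f$ and $C$, whether $f$ passes the $C$-test.
\end{lemma}

\begin{proof}
Treat the initial positions one at a time, rejecting if an initial cluster has more than $C$ members. We build a pushdown automaton that follows the sets $\Gamma$. Its transitions carry matrices that describe the changes in $p$.

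Let $\kappa\ge1$ bound the norms of the nonterminals. Write each $A$ as $A\Box^{\nm A-1}$, so that the written length of a word is its norm. A \emph{layer} is a list of at most $C$ distinct pairs $(x,i)$ with $x\in N\cup\{\Box\}$ and $1\le i\le C$. The store holds layers $\Lambda_j\cdots\Lambda_1$ above a bottom marker $\Lambda_0$. The marker has one entry, which denotes $\eps$. An entry $(x,i)$ of $\Lambda_l$ denotes $x$ followed by the word denoted by entry $i$ of $\Lambda_{l-1}$. Distinct entries of $\Lambda_l$ thus denote distinct words of length $l$. Unused entries are allowed.

The finite control holds a list of pairs $(z,i)$, one for each member of $\Gamma$. Such a pair denotes $z$ followed by the word of entry $i$ in the top layer. Two pairs denote the same word exactly when they are equal. There are two operations that leave the represented list unchanged:
\begin{enumerate}[label=(\roman*),nosep]
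\item pop the top layer, replacing $(z,i)$ by $(zx,i')$, where $(x,i')$ is entry $i$ of that layer;
\item if all the words $z$ are nonempty, remove the last symbol $x$ from each, push the list of distinct resulting pairs $(x,i)$ as a new layer, and update the indices.
\end{enumerate}
With these operations the automaton keeps the shortest $z$ at length exactly $\kappa$, or at length at most $\kappa$ if only the bottom marker remains. Each $z$ then contains the whole first nonterminal of its word, when there is one. If $\Gamma$ is a cluster with at most $C$ members, each $z$ has length at most $\kappa+C^2$.

The control state therefore determines the pairs representing $\Stk(\Gamma,a)$, their coincidences, and their clusters. It also determines whether $\eps\in\Gamma$, and the matrix of each linear map $p\mapsto(\delta_ap)_{\Gamma'}$. The automaton guesses $a$ and $\Gamma'$. It enters an error state if $|\Gamma'|>C$, and otherwise restores the length condition by (i) and (ii). All intermediate words $z$ have bounded length, so finitely many control states suffice. Reachability of the error state is decidable.

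It remains to test the coefficients of $\eps$. Label each guessing transition by its matrix, padded with zeros to size $C\times C$. Label operations (i) and (ii) by the identity. Allow the automaton to stop whenever $\eps\in\Gamma$, by a transition labelled with the projection onto the coordinate of $\eps$. The label sequences of stopping runs form a context-free language over a finite set of matrices. We must decide whether every corresponding product annihilates the initial coefficient vector.

It is enough to test a basis of the $\K$-span of these products, which is computable by the standard iteration used, for example, in~\cite{MullerOlmSeidl2004}. Take a context-free grammar for the label language, and assign the zero subspace of $\K^{C\times C}$ to each of its nonterminals. Repeatedly enlarge these subspaces by products of basis elements along productions. Every change increases a dimension, so the process stops. By multilinearity, the final subspaces are the required spans.
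\end{proof}

\subsection{The decision procedure}

Hypothesis (N) is not known in advance, because cancellation may make a nonterminal vanish. The algorithm therefore conjectures which nonterminals vanish and verifies the conjecture by the same test.

\begin{theorem}[Equivalence at finite top-down width]
\label{thm:main}
Let $\K$ be a computable field. There is an algorithm that, given two $\K$-weighted context-free grammars without left recursion and of finite top-down width, decides whether they define the same series. No bound on the widths is required as input.
\end{theorem}

\begin{proof}
Apply Remark~\ref{rem:general} and Lemma~\ref{lem:proper} to both inputs, take the disjoint union, and subtract. We obtain a proper grammar $G$ and a polynomial $f$ for which we must decide whether $[f]=0$. All nonterminals of $G$ and all monomials of $f$ have finite width.

For $O\subseteq N$, let $G^O$ be the grammar on $N\setminus O$ obtained by deleting every production that mentions a member of $O$. Let $p^O$ be the result of substituting zero for the members of $O$ in a polynomial $p$. For $C=1,2,\ldots$ perform the following stage.
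\begin{enumerate}[leftmargin=2.2em]
\item Using~\eqref{eq:system}, compute the coefficients of all words of length at most $C$ in $[f]$ and in every $[A]$. If one of those in $[f]$ is nonzero, answer ``different''.
\item Let $O$ be the set of nonterminals for which all computed coefficients vanish. For $A\notin O$, the number $\nm A=\ord[A]$ is now known.
\item With these norms, run the $C$-test in $G^O$ on $f^O$ and on $(\delta_aA)^O$ for all $A\in O$ and $a\in\Sigma$. If all these polynomials pass, answer ``equal''.
\end{enumerate}
Each stage terminates by Lemma~\ref{lem:effective}, and the answer ``different'' is clearly correct.

Suppose the algorithm answers ``equal''. Assign zero to the members of $O$, and assign to every other nonterminal its series in $G^O$. This assignment satisfies the equations~\eqref{eq:system} of $G$ for $A\notin O$ by construction. It satisfies those for $A\in O$ by Lemma~\ref{lem:sound}. By uniqueness it is the solution of $G$. Hence $[f]$ is the value of $f^O$ in $G^O$, which is zero by Lemma~\ref{lem:sound}.

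If $[f]\ne0$, step~1 eventually answers. Suppose $[f]=0$. For all sufficiently large $C$, the set $O$ is exactly $\{A:[A]=0\}$. The grammar $G^O$ and its norms are then fixed. Its nonterminals have the same series as in $G$, so it satisfies (N), and the computed norms are the true orders. The finitely many polynomials in step~3 have value zero. Their monomials have finite width by~\eqref{eq:stacks}, since deleting productions does not increase width. By Lemma~\ref{lem:complete} they all pass once $C$ is large enough.
\end{proof}

\section{Consequences and separations}
\label{sec:consequences}

\begin{corollary}[Three equivalence problems]
\label{cor:three}
For context-free grammars without left recursion and of finite top-down width, the following are decidable:
\begin{enumerate}[label=(\roman*),nosep]
\item whether two grammars give every word the same number of parse trees;
\item whether two unambiguous grammars generate the same language;
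\item whether two grammars with rational rule probabilities give every word the same probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} over $\mathbb Q$, with unit weights in (i) and (ii).
\end{proof}

\begin{corollary}[Identities among deterministic top-down languages]
\label{cor:identities}
Let $L_0,\ldots,L_r$ be given by LL-regular grammars, for instance by LL$(k)$ grammars. Over every computable field it is decidable whether $\sum_ic_i\chi(L_i)=0$ for given coefficients $c_i$. In particular, one can decide
\begin{enumerate}[label=(\roman*),nosep]
\item whether $L_0$ is the disjoint union of $L_1,\ldots,L_r$;
\item whether two finite unions of such languages are equal, when each union is promised to be disjoint;
\item whether the symmetric difference $L_0\mathbin{\triangle}\cdots\mathbin{\triangle}L_r$ is empty.
\end{enumerate}
If the grammars are simple, it is decidable whether a given noncommutative polynomial vanishes at $(\chi(L_0),\ldots,\chi(L_r))$.
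\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:examples} with Theorem~\ref{thm:main}. Conditions (i) and (ii) are linear identities over $\mathbb Q$, and (iii) is a linear identity over $\mathbb F_2$.
\end{proof}

Since width ignores weights, the same argument decides equivalence of finite mixtures of probabilistic LL-regular grammars with rational probabilities. Taking Boolean unions, on the other hand, leads to undecidability.

\begin{proposition}[Two undecidable neighbours]
\label{prop:limits}
Language equivalence is undecidable for grammars of top-down width at most two. It is also undecidable whether a grammar without left recursion has finite top-down width.
\end{proposition}

\begin{proof}
Let simple grammars with start symbols $S_1,S_2$ generate $L_1,L_2$. The union $L_1\cup L_2$ has a grammar of width at most two. It equals $L_2$ exactly when $L_1\subseteq L_2$, and this inclusion problem is undecidable~\cite{Friedman1976}.

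For the second assertion, add $S\to S_1\#Sc\mid S_2\#Sd\mid e$ with fresh letters $\#,c,d,e$. If $w\in L_1\cap L_2$, there are $2^j$ stacks after $(w\#)^j$. If the intersection is empty, at most one stack survives each $\#$, and the width is at most two. Disjointness of simple languages is undecidable, since the two languages in the usual reduction from Post's correspondence problem are simple.
\end{proof}

Both bounds in the hypothesis of Theorem~\ref{thm:cancellation} are needed for the theorem as stated.

\begin{example}[Unbounded cancellation]
Take a simple grammar with $[A]=a$ and $[B]=a+bb$. The polynomial $(B-A)^n$ has $2^n$ monomials, each of norm $n$ and width one. Their series are linearly independent, so no subsum vanishes. The sum has order $2n$. Thus the constant must depend on the number of terms.

Now work in characteristic $p$, with productions $A\to a$ and $B\to a\mid aA$. Then
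\[
  [B^{p^j}]-[A^{p^j}]=a^{2p^j}.
\]
There are only two terms, both of norm $p^j$, and the difference has order $2p^j$. The words $B^{p^j}$ have unbounded width.
\end{example}

\section{Open problems and next steps}

\begin{question}[Quantitative cancellation]
For grammars with unit weights over $\mathbb Q$ and fixed $s,m$, is $C_{s,m}$ bounded by a polynomial in the grammar size and the largest norm of a nonterminal? Our proof uses the constants of Lemma~\ref{lem:inverse} without estimating them.
\end{question}

\begin{question}[Control states]
Are linear identities among deterministic context-free languages decidable? In a pushdown automaton with control states, a stack symbol acts by a matrix of series. That action need not satisfy~\eqref{eq:isometry}, which is essential in Theorem~\ref{thm:orbits}.
\end{question}

\begin{question}[Growing width]
Is multiplicity equivalence decidable when $|\Stk(S,u)|$ is bounded by a polynomial in $|u|$? Our constant depends on the total number of terms, so the completeness proof does not apply even to linear growth.
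\end{question}

\section{Conclusion}

When left quotients split into several products, prime decomposition no longer suffices to compare grammars. A bound on the number of products still constrains their sums: a minimal vanishing sum can involve only stacks of nearly equal norm. This allows a simulation on one stack and makes equivalence decidable for weighted grammars of finite top-down width over every computable field. The complexity of the problem remains open, as does its extension to pushdown automata with control states.

\end{document}
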